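# MINIMAX CLASSIFICATION PROBLEMS WITH INDEPENDENT FEATURES

Claude

*Autonomous unpublished manuscript*

*Abstract*  For two classes specified only by mean vectors and covariance matrices, Kitahara et al. [7] prove that quadratic and convex classifiers never improve on the best linear classifier in the worst case. This holds even when the features are uncorrelated. In this paper we ask what happens when the features are independent. Let $D$ be the standardized distance between the means. Suppose that no feature dominates and that the two classes have comparable variances. We prove that the minimax misclassification probability of polynomial classifiers of degree $k$ has exact order $D^{-2\lceil k/2\rceil}$, so the order improves at every odd degree and at no even degree. We also find the exact asymptotic values of the linear, quadratic and convex problems. For a common covariance matrix they are $4/D^2$, $2/D^2$ and $1/D^2$.

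**Keywords**: Optimization, minimax classification, independence, polynomial classifier, Chebyshev bound

## 1. Introduction

A classifier often has to be designed from a few moments of each class. A safe choice is then the classifier whose misclassification probability is smallest under the least favorable distributions with these moments. Isii and Taga [5] study this game for given mean vectors and covariance matrices. Lanckriet et al. [9] compute the best linear classifier by second order cone programming.

Kitahara et al. [7] allow an arbitrary quadratic function, or an arbitrary convex region, and prove that the optimal value does not change. For quadratic functions and diagonal covariance matrices, they credit this fact to Cooke [2]. However, a diagonal covariance matrix is usually adopted because the features are believed to be independent, and these results make no use of independence. In this paper, we ask how much a classifier gains from being quadratic, convex, or of higher degree when the features are known to be independent.

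The two ends of this question are understood from mean estimation. Catoni [1] shows that Chebyshev's bound for the average of independent variables is essentially attained. On the other hand, the median of means and related estimators have exponentially small tails; see Devroye et al. [3]. Hence with $n$ equally informative features, linear classifiers have error of order $1/n$, while unrestricted classifiers have exponentially small error. To our knowledge, the rates in between have not been determined.

We show that the best error at degree $k$ has order $n^{-\lceil k/2\rceil}$. The main part is the lower bound. It holds for arbitrary means and variances, does not depend on the dimension, and applies to the sign of every polynomial. The low-degree method, surveyed by Kunisky et al. [8], controls the mean and variance of a polynomial but not its sign. Diakonikolas et al. [4] obtain lower bounds for the sign when the two distributions share their low-order moments. Neither approach covers our problem, in which the means are far apart and the issue is how small the error can be.

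We further solve the three problems of [7] asymptotically under independence. Independence gives no asymptotic gain to linear classifiers. Quadratic classifiers reduce the error at least by half, and convex classifiers also improve on linear ones. Thus both equalities of [7] fail, by explicit constant factors.

Section 2 defines the problems. Section 3 treats polynomial classifiers of any degree. Section 4 compares the linear, quadratic and convex problems, and Section 5 contains concluding remarks.

We write $e_j$ for the $j$-th unit vector of $\Re^n$, $\partial_j$ for the $j$-th partial derivative, and $\partial_d=\sum_j d_j\partial_j$. The closure of a set $S$ is $\mathrm{cl}(S)$, and the complement of $J\subset\{1,\dots,n\}$ is $J^c$.

## 2. The Minimax Classification Problem with Independent Features

In this section, we recall the known result and introduce its counterpart for independent features.

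Class $i\in\{1,2\}$ has mean vector $\mu_i=(\mu_{ij})\in\Re^n$ and covariance matrix $\Sigma_i=\mathrm{diag}(\sigma_{i1}^2,\dots,\sigma_{in}^2)$ with $\sigma_{ij}>0$. We assume $d=\mu_2-\mu_1\ne0$ and put

$$\delta_j=\frac{|d_j|}{\min\{\sigma_{1j},\sigma_{2j}\}},\qquad D^2=\sum_j\delta_j^2 .$$

If $\Sigma_1=\Sigma_2$, then $D$ is the Mahalanobis distance between the means. Let $B\ge1$ satisfy $B^{-1}\le\sigma_{1j}/\sigma_{2j}\le B$ for all $j$.

When all distributions with these moments are allowed, the optimal value of the linear problem is

$$\frac1{1+\kappa^2},\qquad\text{where}\quad \kappa=\max_{a\ne0}\frac{a^Td}{\|\Sigma_1^{1/2}a\|+\|\Sigma_2^{1/2}a\|}; \tag{1}$$

see [9]. By [7], the quadratic and convex problems have the same value.

Let $\mathcal F_i$ be the set of distributions with independent coordinates, mean vector $\mu_i$ and covariance matrix $\Sigma_i$. As in [7], a boundary point counts as an error for both classes. For a polynomial $p$ and an open convex set $S$, we put

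$$\beta(p)=\max\Big\{\sup_{\mathcal F_1}\Pr\{p(x)\ge0\},\ \sup_{\mathcal F_2}\Pr\{p(x)\le0\}\Big\},$$

$$\beta(S)=\max\Big\{\sup_{\mathcal F_1}\Pr\{x\notin S\},\ \sup_{\mathcal F_2}\Pr\{x\in\mathrm{cl}(S)\}\Big\}.$$

DEFINITION 2.1 *The Polynomial Minimax Classification (PMC) problem of degree $k$ is to minimize $\beta(p)$ over polynomials of degree at most $k$. Its infimum is written $\beta_k$. The infimum of $\beta(S)$ over open convex sets is written $\beta_C$.*

Let $\mathcal F_i^{\le}$ be defined like $\mathcal F_i$, except that the $j$-th variance is only required to be at most $\sigma_{ij}^2$.

LEMMA 2.1 *Every member of $\mathcal F_i^{\le}$ is a limit in total variation of members of $\mathcal F_i$. Hence the suprema above may be taken over $\mathcal F_i^{\le}$.*

PROOF. Suppose that $x_j$ has variance $v_j\le\sigma_{ij}^2$. Independently for each $j$, replace $x_j$ with probability $\eta$ by a normal variable with mean $\mu_{ij}$ and variance $(\sigma_{ij}^2-(1-\eta)v_j)/\eta$. The new distribution is in $\mathcal F_i$ and lies within $n\eta$ of the old one. □

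## 3. The Polynomial Minimax Classification Problem

In this section, we determine the order of $\beta_k$. The results are the following two theorems, in which $h$ is a positive integer.

THEOREM 3.1 *If $\max_j\delta_j^2\le D^2/(4h)$, then*

$$\beta_{2h}\le\beta_{2h-1}\le\left(\frac{64hB^2}{D^2}\right)^h .$$

THEOREM 3.2 *There is an absolute constant $C$ such that, for all $n$, $h$, means and variances,*

$$\beta_{2h}\ge C^{-h^2}(1+D^2)^{-h}.$$

*Moreover, there is a single pair of distributions in $\mathcal F_1\times\mathcal F_2$ under which every polynomial of degree at most $2h$ misclassifies one of the classes with at least this probability.*

Suppose, for example, that all $n$ features have the same fixed means and variances. Then $D^2$ is proportional to $n$, and

$$\beta_k=\Theta\big(n^{-\lceil k/2\rceil}\big)\quad\text{for every fixed }k\ge1. \tag{2}$$

The theorems also show that exponentially small error is achievable with degree $O(n)$ and requires degree $\Omega(\sqrt n)$.

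We begin with Theorem 3.1. The classifier is a polynomial version of the median of means.

PROOF OF THEOREM 3.1. Discard the features with $d_j=0$. Fill groups of features one at a time, closing a group $I$ as soon as $D_I^2=\sum_{j\in I}\delta_j^2$ reaches $D^2/(4h)$. Each group has $D_I^2\le D^2/(2h)$, so we can form $2h-1$ disjoint groups. For each of them define

$$s_I=\sum_{j\in I}\frac{\delta_j^2}{D_I^2}\cdot\frac{x_j-\mu_{1j}}{d_j}.$$

These statistics are independent. They have mean $0$ in Class 1, mean $1$ in Class 2, and variance at most $v=4hB^2/D^2$ in both. We may assume $16v<1$, since otherwise the claim is trivial.

Let $\Phi$ be the multilinear polynomial that equals $1$ at the points of $\{0,1\}^{2h-1}$ with at least $h$ ones, and $-1$ at the other points. Let $p$ be $\Phi$ evaluated at the statistics $s_I$. For $c=(0,\dots,0)$ or $c=(1,\dots,1)$, expand

$$\Phi(c+y)=\Phi(c)+\sum_{T\ne\emptyset}c_T\prod_{I\in T}y_I .$$

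Up to sign, $c_T$ is the alternating sum of $\Phi$ over the face of the cube that contains $c$ and has free coordinates $T$. Thus $|c_T|\le2^{|T|}$. Also $c_T=0$ if $|T|<h$, because $\Phi$ is constant on that face. Therefore $p$ has mean $-1$ in Class 1, mean $1$ in Class 2, and variance at most $2^{2h-1}(4v)^h\le(16v)^h$. Chebyshev's inequality completes the proof. □

We turn to Theorem 3.2. The unfavorable distributions will contain rare large outliers. An outlier need not cause an error, because a term containing its square may dominate and keep the sign correct. The idea of the proof is that each outlier absorbed in this way uses up two degrees of the polynomial.

We rescale the coordinates so that $\min\{\sigma_{1j},\sigma_{2j}\}=1$. Then $D=\|d\|$. Fix a polynomial $p$ of degree at most $2h$ and put

$$P_1(y)=-p(\mu_1+y),\qquad P_2(y)=p(\mu_2+y).$$

A sample $\mu_i+y$ of Class $i$ is misclassified exactly when $P_i(y)\le0$. We use the constants

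$$\theta=\frac{9^{-h}}4,\qquad K=\frac{h4^h}{\theta},\qquad M=4h^2,\qquad \varepsilon=\frac1{16hK^2(1+D^2)}.$$

A *mark* is a vector $a=be_j$ with $b>0$. A *configuration* $A$ is a finite collection of marks, where repeated vectors count as different marks. Each mark carries its own independent standard normal variable $g_a$, and $\mathrm E_g$ denotes expectation over these variables. For a polynomial $G$ we write

$$y_A=\sum_{a\in A}g_a\,a,\qquad \|G\|_A=\big(\mathrm E_g\,G(y_A)^2\big)^{1/2}.$$

The first lemma collects standard properties of Gaussian polynomials.

LEMMA 3.1 *Let $G$ have degree at most $2h$. Then*

(i) $\mathrm E_g|G(y_A)|\ge9^{-h}\|G\|_A$;

(ii) $b\,\|\partial_jG\|_A\le2h\,\|G\|_{A\cup\{a\}}$ *for a new mark* $a=be_j$;

(iii) $\sum_{a\in A}\mathrm E_g\big(G(y_A)-G(y_{A\setminus\{a\}})\big)^2\le6h^2\|G\|_A^2$.

PROOF. A polynomial $X$ of degree at most $k$ in Gaussian variables satisfies the hypercontractive inequality $\mathrm EX^4\le9^k(\mathrm EX^2)^2$ [6, Chapter 5]. Together with Hölder's inequality $\mathrm EX^2\le(\mathrm E|X|)^{2/3}(\mathrm EX^4)^{1/3}$, this gives (i).

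The orthonormal Hermite polynomials satisfy $|H_m(0)|\le1$ and $H_m'=\sqrt m\,H_{m-1}$. For $f=\sum_{m\le2h}c_mH_m$ and a standard normal variable $g$, the Cauchy–Schwarz inequality therefore gives

$$f'(0)^2\le4h^2\,\mathrm Ef(g)^2,\qquad \mathrm E(f(g)-f(0))^2\le(2h+1)\sum_{m\ge1}c_m^2 .$$

The first inequality, applied to $f(t)=G(y_A+ta)$ and averaged over $y_A$, gives (ii). Next apply the second inequality to each variable $g_a$, with the others fixed, then average and sum over $a$. Every term in the Hermite expansion of $G(y_A)$ involves at most $2h$ variables. Hence the sum is at most $2h(2h+1)\|G\|_A^2$, which gives (iii). □

We now define two kinds of random configuration. Let $F$ be a random variable with $\Pr\{F\ge t\}=1/t$ for $t\ge1$. A *layer* contains, independently for each $j$ with $d_j\neq0$, a Poisson number with mean $4h$ of independent copies of the mark

$$K|d_j|\min\{F,\ 2D^2/d_j^2\}\,e_j .$$

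The *base* $A_0$ is defined in the same way, but with Poisson mean $4h\varepsilon$.

The coordinates of $y_{A_0}$ are independent and have mean zero. Since $\mathrm E\min\{F,R\}^2\le2R$, each has variance at most $16h\varepsilon K^2D^2\le1$. Thus

$$\text{the distribution of }\mu_i+y_{A_0}\text{ belongs to }\mathcal F_i^{\le}. \tag{3}$$

These two distributions do not depend on $p$. The layers serve only as a tool, in the manner of the sprinkling method for random graphs. Let $\Pi_1,\dots,\Pi_M$ be layers, independent of each other and of $A_0$, and let $\Pi$ be their union.

LEMMA 3.2 *Fix a configuration $A$ and a polynomial $G$ of degree at most $2h$ with $\|\partial_dG\|_A>0$. With probability at least $1-e^{-2h}$, a new layer contains a mark $a$ such that*

$$\|G\|_{A\cup\{a\}}\ge\frac K{2h}\|\partial_dG\|_A .$$

PROOF. Put $Z=\sum_j|d_j|\,\|\partial_jG\|_A\ge\|\partial_dG\|_A$ and $u_j=|d_j|\,\|\partial_jG\|_A/Z$. Let $J$ be the set of indices with $d_j\ne0$ and $u_j\ge d_j^2/(2D^2)$. The numbers $u_j$ sum to $1$, and those outside $J$ sum to at most $1/2$.

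For $j\in J$ we have $1\le1/u_j\le2D^2/d_j^2$. So a random mark $be_j$ satisfies $b\ge K|d_j|/u_j$ with probability $u_j$. Such a mark has $b\|\partial_jG\|_A\ge KZ$, and it has the required property by Lemma 3.1 (ii). The number of such marks in a layer is Poisson with mean $4h\sum_{j\in J}u_j\ge2h$. □

For $0<t\le1$, we call $A$ *$t$-bad for Class $i$* if

$$\mathrm E_g\max\{-P_i(y_A),0\}\ge t\,\|P_i\|_A .$$

We need two consequences of this definition:

$$A\text{ is }t\text{-bad for Class }i\ \Longrightarrow\ \Pr\nolimits_g\{P_i(y_A)\le0\}\ge t^2, \tag{4}$$

$$A\text{ is not }\theta\text{-bad for Class }i\ \Longrightarrow\ \mathrm E_gP_i(y_A)>2\theta\|P_i\|_A . \tag{5}$$

Here (4) is clear when $\|P_i\|_A=0$, and otherwise it follows from the Cauchy–Schwarz inequality. Implication (5) follows from $P_i=|P_i|-2\max\{-P_i,0\}$ and Lemma 3.1 (i).

Let $\mathcal E_i$ be the event that $A_0\cup\rho$ is $\theta$-bad for Class $i$ for some $\rho\subset\Pi$ with $|\rho|\le h$. The next lemma is the central step.

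LEMMA 3.3 *We have $\Pr(\mathcal E_1\cup\mathcal E_2)\ge1/2$.*

PROOF. For a mark $a$, define the operator $(\Gamma_aG)(z)=\mathrm E_gG(z+g_aa)$. These operators commute. Since $g_a$ has mean zero, $\Gamma_a-\mathrm{Id}$ lowers the degree by at least two. For $\tau\subset\Pi$, put

$$p_\tau=\prod_{a\in\tau}(\Gamma_a-\mathrm{Id})\prod_{a\in A_0}\Gamma_a\ p,\qquad V(\tau)=p_\tau(\mu_2)-p_\tau(\mu_1).$$

Then $\deg p_\tau\le2(h-|\tau|)$, and so $V(\tau)=0$ whenever $|\tau|\ge h$. Writing $\Gamma_a=\mathrm{Id}+(\Gamma_a-\mathrm{Id})$ and expanding, we obtain for every $\rho\subset\Pi$

$$\sum_{\tau\subset\rho}V(\tau)=\mathrm E_gP_1(y_{A_0\cup\rho})+\mathrm E_gP_2(y_{A_0\cup\rho}). \tag{6}$$

Let $V^*$ be the maximum of $|V(\tau)|$ over $\tau\subset\Pi_1\cup\dots\cup\Pi_{M-h}$. We first show that, with probability at least $3/4$,

$$|V(\tau)|\le V^*\quad\text{for all }\tau\subset\Pi. \tag{7}$$

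Among the subsets of $\Pi$ with at most $h-1$ marks, choose uniformly at random one that maximizes $|V|$. The layers are exchangeable, so this subset meets any given layer with probability at most $(h-1)/M$. It therefore avoids the last $h$ layers with probability at least $1-h(h-1)/M\ge3/4$. In that case (7) holds.

Next, condition on $A_0,\Pi_1,\dots,\Pi_{M-h}$. If $V^*=0$, then (5) and (6) with $\rho=\emptyset$ show that $\mathcal E_1\cup\mathcal E_2$ occurs. Suppose that $V^*>0$. Let $\tau^*\subset\Pi_1\cup\dots\cup\Pi_{M-h}$ attain $V^*$, and put $r=h-|\tau^*|\ge1$.

The classical formula of Hermite and Obreschkoff [10] states that a univariate polynomial $f$ of degree at most $2r$ satisfies

$$f(1)-f(0)=\sum_{s=1}^rc_s\big(f^{(s)}(0)-(-1)^sf^{(s)}(1)\big),\qquad c_s=\frac1{s!}\prod_{l=0}^{s-1}\frac{r-l}{2r-l}.$$

Note that $0<c_s\le2^{-s}$. We apply the formula to $f(t)=p_{\tau^*}(\mu_1+td)$. It yields a class $i$ and an order $s\in\{1,\dots,r\}$ with $|\partial_d^sp_{\tau^*}(\mu_i)|\ge V^*/2$. This derivative is a signed sum of the at most $2^{h-1}$ numbers $\mathrm E_g\,\partial_d^sP_i(y_{A_0\cup\tau})$, $\tau\subset\tau^*$. Hence some $\tau_0\subset\tau^*$ satisfies

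$$\|\partial_d^sP_i\|_{A_0\cup\tau_0}\ge2^{-h}V^*.$$

Starting from $A_0\cup\tau_0$, apply Lemma 3.2 successively to $G=\partial_d^{s-1}P_i,\dots,\partial_dP_i,P_i$. At each step, use a different one of the last $h$ layers and add the resulting mark to the configuration. All steps succeed with probability at least $1-he^{-2h}\ge3/4$. Since $K\ge2h$, we then have a set $\rho\subset\Pi$ with $|\rho|=|\tau_0|+s\le h$ and

$$\|P_i\|_{A_0\cup\rho}\ge\frac K{2h}\,2^{-h}V^*=\frac{2^hV^*}{2\theta}. \tag{8}$$

Consequently, with probability at least $1/2$, either $V^*=0$ or both (7) and (8) hold. In the latter case, suppose that $A_0\cup\rho$ is $\theta$-bad for neither class. Then (5)–(8) give

$$2^hV^*\ge\sum_{\tau\subset\rho}V(\tau)>2\theta\|P_i\|_{A_0\cup\rho}\ge2^hV^*,$$

which is a contradiction. □

It remains to pass from the enlarged configuration back to the base. We use the familiar fact that a polynomial of low degree has few influential variables.

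LEMMA 3.4 *Put $\eta=\theta/(4h)$ and $N=6h^2/\eta^2$. Then for $i=1,2$,*

$$\Pr(\mathcal E_i)\le\left(\frac{(N+1)M}{\varepsilon}\right)^h\Pr\{A_0\text{ is }(\theta/2)\text{-bad for Class }i\}.$$

PROOF. In this proof, badness always refers to Class $i$. Call $a\in A$ *pivotal in $A$* if

$$\mathrm E_g\big(P_i(y_A)-P_i(y_{A\setminus\{a\}})\big)^2>\eta^2\|P_i\|_A^2 .$$

By Lemma 3.1 (iii), every configuration has at most $N$ pivotal marks.

Let $A$ be $t$-bad with $2\eta<t\le1$, and suppose that $a\in A$ is not pivotal. Then $\|P_i\|_{A\setminus\{a\}}\le(1+\eta)\|P_i\|_A$, and

$$\mathrm E_g\max\{-P_i(y_{A\setminus\{a\}}),0\}\ge(t-\eta)\|P_i\|_A\ge(t-2\eta)\|P_i\|_{A\setminus\{a\}}.$$

Thus $A\setminus\{a\}$ is $(t-2\eta)$-bad.

On the event $\mathcal E_i$, take a corresponding set $\rho$. As long as $\rho$ contains a mark that is not pivotal in $A_0\cup\rho$, delete one such mark. After at most $h$ deletions, $A=A_0\cup\rho$ is $(\theta/2)$-bad and all marks of $\rho$ are pivotal in $A$.

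Now condition on the union $W=A_0\cup\Pi$. By the thinning property of Poisson processes, each mark of $W$ belongs to $A_0$ independently with probability $\varepsilon/(\varepsilon+M)$. Hence, for $\rho\subset A\subset W$,

$$\Pr\{A_0=A\setminus\rho\mid W\}=(M/\varepsilon)^{|\rho|}\Pr\{A_0=A\mid W\}.$$

Sum this identity over all $(\theta/2)$-bad sets $A\subset W$ and all sets $\rho$ of at most $h$ pivotal marks of $A$. The sum of the left sides is at least $\Pr(\mathcal E_i\mid W)$. For each $A$ there are at most $(N+1)^h$ choices of $\rho$, and $M/\varepsilon\ge1$. Averaging over $W$ proves the lemma. □

PROOF OF THEOREM 3.2. By Lemma 3.3, $\Pr(\mathcal E_i)\ge1/4$ for some $i$. Lemma 3.4 and (4) then give

$$\Pr\{P_i(y_{A_0})\le0\}\ge\frac{\theta^2}{16}\left(\frac{1}{16hK^2(N+1)M(1+D^2)}\right)^h .$$

Each of $h$, $1/\theta$, $K$, $M$ and $N$ is at most $C_0^h$ for an absolute constant $C_0$. So the right side is at least $2C^{-h^2}(1+D^2)^{-h}$ for a suitable absolute constant $C$. By (3) and Lemma 2.1, we can replace the two distributions by members of $\mathcal F_1$ and $\mathcal F_2$ within total variation distance $C^{-h^2}(1+D^2)^{-h}$. This replacement does not depend on $p$. □

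We remark that (2) also holds for $n$ independent observations of a vector whose classes have distinct means and arbitrary fixed positive definite covariance matrices. For the upper bound, project each observation onto $d$. For the lower bound, use observations on the line through the two means, with covariance matrix $s^2dd^T\preceq\Sigma_1,\Sigma_2$ for a fixed $s>0$, and restore the full covariance matrices as in Lemma 2.1.

## 4. Relations between the Linear, Quadratic and Convex Problems

In this section, we compute the leading constants of $\beta_1$, $\beta_2$ and $\beta_C$. We consider any sequence of problems in which

$$B\text{ is fixed},\qquad D\to\infty,\qquad \max_j\delta_j/D\to0. \tag{9}$$

For $J\subset\{1,\dots,n\}$, define

$$D_i(J)=\Big(\sum_{j\in J}\frac{d_j^2}{\sigma_{ij}^2}\Big)^{1/2},\qquad D_i=D_i(\{1,\dots,n\}),\qquad \Delta=\max_J\frac{D_1(J)+D_2(J^c)}2 .$$

The numbers $\kappa$, $\Delta$, $D_1$ and $D_2$ all lie between $D/(2B)$ and $D$.

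THEOREM 4.1 *Under (9),*

$$\beta_1=\frac{1+o(1)}{\kappa^2},\qquad \beta_2=\frac{1+o(1)}{\Delta^2},\qquad \beta_C=\frac{1+o(1)}{D_1^2}.$$

COROLLARY 4.1 *Under (9), $\limsup\beta_2/\beta_1\le1/2$. If in addition $\Sigma_1=\Sigma_2$, then*

$$D^2\beta_1\to4,\qquad D^2\beta_2\to2,\qquad D^2\beta_C\to1.$$

All three lower bounds come from a single outlier. Three-point distributions are used for a similar purpose in [1].

LEMMA 4.1 *Let a Borel set $E$ contain the points $\mu_i+t_je_j$ $(j\in J)$, where $t_j\ne0$. Put $\Lambda=\sum_{j\in J}\sigma_{ij}^2/t_j^2$. If $0<\lambda\le\Lambda$, then*

$$\sup_{\mathcal F_i}\Pr\{x\in E\}\ge\lambda(1-2\sqrt\lambda).$$

PROOF. We may assume $\lambda<1/4$. Put

$$\pi_j=\frac{\lambda}{\Lambda(1+\sqrt\lambda)}\cdot\frac{\sigma_{ij}^2}{t_j^2}\qquad(j\in J).$$

Independently for $j\in J$, let $y_j$ equal $t_j$ with probability $\pi_j$, equal $-\sqrt\lambda\,t_j$ with probability $\pi_j/\sqrt\lambda$, and equal $0$ otherwise. Let the other coordinates be zero.

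The probabilities $\Pr\{y_j\ne0\}$ sum to $\sqrt\lambda$. Each $y_j$ has mean zero and variance at most $\sigma_{ij}^2$, so the distribution of $\mu_i+y$ belongs to $\mathcal F_i^{\le}$. The probability that $y=t_je_j$ for some $j\in J$ is at least

$$(1-\sqrt\lambda)\sum_j\pi_j=\lambda\,\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\ge\lambda(1-2\sqrt\lambda).$$

Lemma 2.1 completes the proof. □

PROOF OF THEOREM 4.1. We first prove the lower bounds. A classifier that misclassifies $\mu_1$ or $\mu_2$ has worst-case error $1$ by Lemma 2.1. So we assume that both means are classified correctly.

Let $l(z)=a^Tz+b$. Since $|l(\mu_1)|+|l(\mu_2)|=a^Td$, the definition of $\kappa$ gives $|l(\mu_i)|\le\kappa\|\Sigma_i^{1/2}a\|$ for some $i$. For $a_j\ne0$, put $t_j=-l(\mu_i)/a_j$. Then $l(\mu_i+t_je_j)=0$, and Lemma 4.1 applies with $\lambda=\kappa^{-2}$.

Let $S$ be open and convex. There is a vector $a$ with $a^T(z-\mu_2)<0$ on $S$, and in particular $a^Td>0$. For $a_j\ne0$, put $t_j=a^Td/a_j$. Then $\mu_1+t_je_j\notin S$, and $\Lambda=a^T\Sigma_1a/(a^Td)^2\ge D_1^{-2}$. So Lemma 4.1 applies with $\lambda=D_1^{-2}$.

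Let $q$ be quadratic. Put $m=q(\mu_2)-q(\mu_1)>0$ and $g=\nabla q(\mu_1)+\nabla q(\mu_2)$. Then

$$g^Td=2m,\qquad q(\mu_2-te_j)-q(\mu_1+te_j)=m-tg_j .$$

For $g_j\ne0$, put $t_j=m/g_j$. Then $q$ takes the same value at $\mu_1+t_je_j$ and $\mu_2-t_je_j$. Let $J$ be the set of indices for which this value is nonnegative. The first point is an error of Class 1 when $j\in J$, and the second is an error of Class 2 otherwise. The corresponding sums in Lemma 4.1 are

$$\Lambda_1=\sum_{j\in J}\frac{\sigma_{1j}^2g_j^2}{m^2},\qquad\Lambda_2=\sum_{j\in J^c}\frac{\sigma_{2j}^2g_j^2}{m^2}.$$

By the Cauchy–Schwarz inequality,

$$2=\frac{g^Td}{m}\le D_1(J)\sqrt{\Lambda_1}+D_2(J^c)\sqrt{\Lambda_2}\le2\Delta\max_i\sqrt{\Lambda_i}.$$

So Lemma 4.1 applies to one of the classes with $\lambda=\Delta^{-2}$. This proves the three lower bounds.

The upper bound for $\beta_1$ follows from (1). In the two constructions below, $\eta\in(0,1)$ is fixed, and all estimates are uniform over $\mathcal F_1$ and $\mathcal F_2$.

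We next construct a quadratic classifier. Let $J_1$ and $J_2=J_1^c$ attain $\Delta$, and put $\lambda_i=D_i(J_i)/\Delta$, so that $\lambda_1+\lambda_2=2$. For $j\in J_i$, define

$$a_j=\frac{d_j}{\sigma_{ij}^2D_i(J_i)\Delta},\qquad w_j=a_jd_j,\qquad z_j=a_j(x_j-\mu_{1j}),$$

where $a_j=0$ if $D_i(J_i)=0$. Then

$$\sum_{j\in J_i}w_j=\lambda_i,\qquad\sum_{j\in J_i}a_j^2\sigma_{ij}^2\le\Delta^{-2},\qquad 0\le w_j\le\delta_j/\Delta. \tag{10}$$

Put $u=\sum_{J_1}z_j$, $v=\sum_{J_2}z_j$ and $\gamma=(1-\lambda_1)/2\in[-\frac12,\frac12]$. Let $c_j=\eta-\gamma$ on $J_1$ and $c_j=-\eta-\gamma$ on $J_2$. Our classifier is

$$q(x)=u^2-(1-v)^2+\gamma(u+v)^2+\sum_jc_jz_j^2 .$$

In either class, put $\xi_j=z_j-\mathrm Ez_j$, $U=\sum_{J_1}\xi_j$, $V=\sum_{J_2}\xi_j$, and

$$Z=2\gamma UV+(\eta-\gamma)\Big(\sum_{J_1}\xi_j^2-U^2\Big)-(\eta+\gamma)\Big(\sum_{J_2}\xi_j^2-V^2\Big).$$

The mean of $(u,v)$ is $(0,0)$ in Class 1 and $(\lambda_1,\lambda_2)$ in Class 2. Expanding around it, we get

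$$\begin{aligned}
q&=(1+\eta)U^2-(1-V)^2-\eta V^2+Z&&\text{in Class 1},\\
-q&=(1+\eta)V^2-(1+U)^2-\eta U^2-Z'&&\text{in Class 2},
\end{aligned}$$

where $Z'=Z+\sum_jc_j(2w_j\xi_j+w_j^2)$.

The variances of $U$ and $V$ are at most $B^2\Delta^{-2}$. Both $UV$ and $Z$ are sums of products $\xi_j\xi_l$ with $j\ne l$ and bounded coefficients. By independence, their second moments are $O(D^{-4})$. Moreover, $\max_jw_j\to0$ by (9) and (10). Hence $Z'-Z$ has mean $o(1)$ and variance $o(D^{-2})$.

Put $t=\eta/8$. By Chebyshev's inequality, outside an event of probability $o(D^{-2})$ we have

$$|Z|\le t,\qquad|Z'|\le t,\qquad\min\{|U|,|V|\}\le t.$$

Consider such a sample of Class 1. Since $(1-V)^2+\eta V^2\ge\eta/(1+\eta)$, the inequality $|U|\le t$ implies $q<0$. An error therefore requires $|V|\le t$, and hence $(1+\eta)U^2\ge1-3t$. By (10), the error probability of Class 1 is at most

$$\frac{1+\eta}{1-3t}\,\Delta^{-2}+o(D^{-2}).$$

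The same argument, with the roles of $U$ and $V$ exchanged, applies to Class 2. Since $\eta$ is arbitrary, $\limsup\Delta^2\beta_2\le1$.

Finally we construct a convex classifier, using a one-sided form of the truncation common in robust estimation. Now put

$$a_j=\frac{d_j}{\sigma_{1j}^2D_1^2},\qquad w_j=a_jd_j,\qquad z_j=a_j(x_j-\mu_{2j}),\qquad t=\frac{\eta^2}{8B}.$$

Then $\sum_jw_j=1$ and $\max_jw_j\to0$. The set

$$S=\Big\{x\ \Big|\ \sum_j\max\{z_j,-t\}<-\eta\Big\}$$

is open and convex. Again write $\xi_j=z_j-\mathrm Ez_j$.

In Class 1, $z_j=\xi_j-w_j$ and $\sum_j\mathrm E\xi_j^2=D_1^{-2}$. Once $\max_jw_j\le t/2$, we have

$$\sum_j\max\{z_j,-t\}\le-1+\sum_j\max\{\xi_j,-t/2\}.$$

The last sum has mean at most $2D_1^{-2}/t=o(1)$ and variance at most $D_1^{-2}$. So the error probability is at most $(1+o(1))(1-\eta)^{-2}D_1^{-2}$.

In Class 2, $z_j=\xi_j$ and $\nu=\sum_j\mathrm E\xi_j^2\le B^2D_1^{-2}$. Let $\zeta_j$ be the point of $[-t,t]$ nearest to $\xi_j$. An error implies $\sum_j\zeta_j\le-\eta$. The mean of this sum is at most $\nu/t=o(1)$ in absolute value, and its fourth central moment is at most $3\nu^2+4t^2\nu$. Hence the error probability is eventually at most

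$$\frac{16(3\nu^2+4t^2\nu)}{\eta^4}\le\frac{1+o(1)}{D_1^2}.$$

Since $\eta$ is arbitrary, $\limsup D_1^2\beta_C\le1$. □

PROOF OF COROLLARY 4.1. Choose $J$ uniformly at random. The ratios $D_1(J)^2/D_1^2$ and $D_2(J^c)^2/D_2^2$ have mean $1/2$, and their variances tend to zero by (9). Therefore

$$\Delta\ge(1-o(1))\frac{D_1+D_2}{2\sqrt2}.$$

On the other hand, $a^Td\le D_i\|\Sigma_i^{1/2}a\|$ gives $1/\kappa\ge1/D_1+1/D_2\ge4/(D_1+D_2)$. Thus $\limsup\kappa^2/\Delta^2\le1/2$. If $\Sigma_1=\Sigma_2$, then $D_1=D_2=D$, $\kappa=D/2$ and $\Delta\le D/\sqrt2$. Both claims now follow from Theorem 4.1. □

## 5. Conclusion

In this paper, we study minimax classification when the features are independent. For uncorrelated features, the linear, quadratic and convex problems have the same value [7]. For independent features under (9), they share only their order, and we determine the three leading constants. We also show that the optimal value of PMC of degree $k$ has order $D^{-2\lceil k/2\rceil}$. The first improvement in order therefore comes from cubic classifiers.

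We have not determined the leading constants for $k\ge3$. For $n$ equally informative features, our bounds place the least degree giving exponentially small error between the orders $\sqrt n$ and $n$, and closing this gap is left open.
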